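# Limits of trimming for positivity violations when the baseline marker is measured with error, with application to weighted controlled effects

Claude

*Autonomous unpublished manuscript*

**Abstract**: In antigen-experienced participants, a post-vaccination immune marker does not fall below its baseline level, so positivity fails. Weighted controlled effects respond by comparing two marker levels only among participants whose baseline allows both. The baseline level, however, is known only through an assay. We ask whether the violation can still be weighted away when the assay has normal error. Either difficulty alone is compatible with root-$n$ estimation. When both are present and two separated marker ranges are compared, no fixed weighting scheme admits a polynomial rate. Under conditions on the marker distribution, we characterize the attainable rates exactly: some scheme attains the rate $\varepsilon_n$ if and only if $\sum_n \log(1/\varepsilon_n)/\{n(\log n)^{7/4}\}<\infty$. The attaining estimator needs no nuisance estimates. Hard trimming has minimax rate $(\log n)^{-3/4}$. In a normal–gamma example, we also determine the trade-off between precision and the size of the target population when the weights change with $n$. Nearly parametric rates then become possible, but only for vanishing populations, and the parametric rate is never attained.

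## 1 Introduction

### 1.1 Immune correlates; controlled effects; baseline immunity

An immune marker that predicts protection can shorten the evaluation of a new vaccine. The controlled effects framework of Gilbert et al. (2023) assesses such a marker through the disease risk that would result if the marker were set to a given level. Identification requires that every participant could attain that level. In booster trials this requirement fails, because the peak level $S$ is at least the baseline level $B$.

He and Zhang (2026) addressed the problem by changing the target population. Their weighted controlled relative vaccine efficacy compares levels $s_0$ and $s_1$ among participants who could plausibly attain both. The approach builds on propensity score trimming (Crump et al., 2009; Branson et al., 2023).

### 1.2 Assay error in the weighted controlled effects approach

Whether a participant can attain $s_0$ depends on the true baseline level, whereas the analyst sees a noisy readout. He and Zhang (2026) themselves attributed two observed drops in titer to assay error. This raises a question: *when the baseline is measured with error, is there any choice of weights for which the comparison can be estimated well?*

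Earlier work gives some grounds for optimism. McCaffrey et al. (2013) and Lockwood and McCaffrey (2016) gave conditions under which weights based on an error-prone covariate remove confounding. Eckles et al. (2020) estimated weighted effects by balancing a latent variable, in designs where its noisy measurement determines treatment. Dong and Millimet (2020) studied deconvolution estimators of the propensity score.

For a *given* functional, slow rates under normal error are classical (Fan, 1991; Butucea and Comte, 2009; Pensky, 2017). Those results leave our question open, because the analyst may choose a different functional.

We optimize over the estimand as well as the estimator. The obstruction is that participants with $s_0<B<s_1$ occur at the higher level but never at the lower one, so they must receive weight zero. Any weight computed from the readout has a conditional mean that is analytic in $B$, and a nonzero analytic function cannot vanish on an interval. Our results quantify the cost of this obstruction. To our knowledge, the characterization of attainable rates, the exponent $3/4$, and the trade-off with population size are new.

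Section 2 defines the estimands. Section 3 gives the general results, Section 4 treats the example, and Section 5 discusses their scope. Proofs are in the Supplemental Materials.

## 2 Notation and estimand

### 2.1 Controlled risk with an error-prone baseline marker

We work within one vaccine arm and one stratum of the other covariates. Let $Y$ be a binary endpoint and let $r(s,b)=\mathbb E\{Y(s)\mid B=b\}$. We assume consistency and ignorability given the true baseline, so that $P(Y=1\mid S,B)=r(S,B)$. The data are $n$ independent copies of $(W,S,Y)$, where
$$W=B+\sigma Z,\qquad Z\sim N(0,1),\qquad Z\perp (B,S,Y).$$
Unless stated otherwise, $\sigma>0$ is fixed and known. We write $f(s,b)=p(b)\pi(s\mid b)$ for the density of $(S,B)$.

Fix $s_0<s_1$ and $0<h<(s_1-s_0)/2$. Let $K_h$ be a bounded probability density on $[-h,h]$, and put
$$I_j=[s_j-h,s_j+h],\qquad b_*=(s_0+s_1)/2,\qquad \bar s=s_1+h,\qquad \ell_n=(\log n)^{3/4}.$$
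We use three conditions, in which $c_0$ and $C_0$ are positive constants.

- **A1 (One-sided boost).** The densities $p$ and $f$ are bounded, and $\pi(s\mid b)=0$ for $b>s$.
- **A2 (The higher level is attainable).** For $s\in I_1$ and $b\le b_*$, we have $f(s,b)\ge c_0e^{-C_0b^2}$.
- **A3 (One smooth stratum).** There is a nondegenerate compact interval $T\subset(-\infty,s_0-h)$ such that $f(s,b)\ge c_0$ and $|\partial_b^kf(s,b)|\le C_0^{k+1}k!$ for all $s\in I_0\cup I_1$, $b\in T$ and $k\ge0$.

### 2.2 Weighting schemes

A *weighting scheme* consists of a function $\omega:\mathbb R\to[0,1]$ with $m=\mathbb E\,\omega(B)>0$, and probability densities $q_j(\cdot\mid b)$ on $I_j$ for $j=0,1$. Its estimand is
$$\delta=1-\frac{\tau_1}{\tau_0},\qquad \tau_j=\mathbb E\Big[\omega(B)\int_{I_j}q_j(s\mid B)\,r(s,B)\,ds\Big].\tag{1}$$
Both risks refer to the same population, which is a fraction $m$ of the whole. A scheme may depend on $f$, but not on $r$. We call it *fixed* if it does not depend on $n$. Its inverse probability weights are
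$$G_j(s,b)=\omega(b)q_j(s\mid b)/\pi(s\mid b),\qquad 0/0:=0.$$

The smoothed estimand of He and Zhang (2026), with kernel $K_h$ and trimming function $\phi$, has the form (1) with
$$\omega=N_0N_1,\qquad q_j(s\mid b)=\frac{K_h(s-s_j)\phi\{\pi(s\mid b)\}}{N_j(b)},\qquad N_j(b)=\int K_h(s-s_j)\phi\{\pi(s\mid b)\}\,ds.\tag{2}$$

### 2.3 Interpretation of the minimax risk

Let $\mathcal R$ be the set of measurable functions $r$ with values in $[1/4,3/4]$. The minimax risk of a scheme is
$$R_n=\inf_{\widehat\delta}\sup_{r\in\mathcal R}\mathbb E|\widehat\delta-\delta|.$$
The estimator may use $f$. A lower bound on $R_n$ therefore cannot be blamed on estimating the propensity score.

Given estimators $\widehat\tau_0$ and $\widehat\tau_1$, we always take $1-\widehat\delta$ to be $\widehat\tau_1/\widehat\tau_0$ truncated to $[1/3,3]$, or $1$ if $\widehat\tau_0=0$.

## 3 Estimation and inference

Proposition 1 records that neither difficulty alone prevents root-$n$ estimation. Part (b) uses the weighting idea of McCaffrey et al. (2013).

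**Proposition 1.** *Let $q_j(s\mid b)=K_h(s-s_j)$. Then $R_n=O(n^{-1/2})$ in each of the following cases.*

*(a) A1 and A3 hold, $\sigma=0$, and $\omega=\mathbb 1_T$.*

*(b) $S\mid B\sim N(B+\mu,1)$, $B$ has all exponential moments, $\sigma$ is arbitrary, and $\omega(b)=e^{-b^2/2}$.*

The normal boost in (b) is the form used in the simulations of He and Zhang (2026). It makes $S<B$ unlikely but not impossible.

Proposition 2 is our tool for estimation under A1. Let $Q$ be an even entire function that is real on $\mathbb R$. Then $Q(\sqrt{\zeta})$ is entire in $\zeta$. Following the complex-variable method of Stefanski (1989), define
$$Q^\dagger(w)=\mathbb E\,Q\big(\sqrt{\bar s-w-i\sigma Z'}\big),\qquad Z'\sim N(0,1).$$

**Proposition 2.** *If $|Q(z)|\le Le^{\lambda|\operatorname{Im}z|}$ on $\mathbb C$, then for every $b\le\bar s$,*
$$\mathbb E\,Q^\dagger(b+\sigma Z)=Q\big(\sqrt{\bar s-b}\big),\qquad \mathbb E\,Q^\dagger(b+\sigma Z)^2\le2L^2\exp\big(2\sigma^{2/3}\lambda^{4/3}\big).$$

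Thus frequencies up to order $\ell_n$ can be recovered in the square-root coordinate. This lies between the order $(\log n)^{1/2}$ for deconvolution on the whole line (Fan, 1991) and the order $\log n/\log\log n$ for compact support (Wu and Yang, 2020).

Proposition 3 shows that higher frequencies cannot be recovered. Write $\mathcal FF(\xi)=\int F(x)e^{-i\xi x}dx$. Let $m'=\mathbb E[\omega(B)\mathbb 1\{B>s_0+h\}]$ be the weight placed on participants who cannot attain $I_0$.

**Proposition 3.** *Under A1 and A2 there are constants $D,c,C_1>0$ such that, for every scheme and every $n\ge3$,*
$$R_n\ge\frac{m'}{6m}\qquad\text{and}\qquad R_n\ge\frac cm\sup_{\xi\ge C_1\ell_n}\int_{I_1}|\mathcal FF_s(\xi)|\,ds,\tag{3}$$
*where $F_s(x)=x^2e^{-Dx^4}G_1(s,b_*-x^2)$.*

Theorem 1 gives the exact rate for schemes with a sharp cutoff.

**Theorem 1.** *Assume A1 and A2. Consider a fixed scheme for which the functions $G_j(s,\cdot)$, $s\in I_j$, vanish outside a common bounded set and have uniformly bounded total variation. Suppose that, for a set of $s\in I_1$ of positive measure, $G_1(s,\cdot)$ has unequal one-sided limits at some $b<b_*$. Then*
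$$R_n\asymp(\log n)^{-3/4}.$$

Smooth weights do better. Let $x=\sqrt{\bar s-b}$, and let $T'\subset(0,\infty)$ be the image of $T$ under this map. Let $\chi$ be a smooth probability density supported in the interior of $T'$, extended evenly to $\mathbb R$. With $\pi_j(b)=\int K_h(s-s_j)\pi(s\mid b)\,ds$, consider the scheme given on $T$ by
$$\omega(b)\propto x\,\chi(x)\,p(b)\,\pi_0(b)\,\pi_1(b),\qquad q_j(s\mid b)=K_h(s-s_j)\pi(s\mid b)/\pi_j(b),\tag{4}$$
with $\omega=0$ elsewhere.

To estimate it, fix an even Schwartz function $v$ with $\mathbb 1_{[-1,1]}\le\mathcal Fv\le\mathbb 1_{[-2,2]}$, and let $v_\lambda(x)=\lambda v(\lambda x)$. Put
$$H(x,x')=(v_\lambda*\chi)(x)\,\{v_\lambda(x-x')+v_\lambda(x+x')\}.$$
Let $H^\dagger$ be obtained by applying $\dagger$ in each argument, and define
$$\widehat\tau_j=\frac1{n(n-1)}\sum_{i\ne i'}K_h(S_i-s_{1-j})\,K_h(S_{i'}-s_j)\,Y_{i'}\,H^\dagger(W_i,W_{i'}).\tag{5}$$
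The ratio $\widehat\tau_1/\widehat\tau_0$ is a deconvolved analogue of a Mantel–Haenszel risk ratio. It does not involve $p$, $\pi$ or $r$.

Theorem 2, our main result, shows that this construction attains every rate that any fixed scheme can attain.

**Theorem 2.** *Let $1\ge\varepsilon_n\downarrow0$, and consider the condition*
$$\sum_{n\ge3}\frac{\log(1/\varepsilon_n)}{n(\log n)^{7/4}}<\infty.\tag{6}$$

*(a) Under A1 and A2, if some fixed scheme has $R_n=O(\varepsilon_n)$, then (6) holds.*

*(b) If (6) holds, there are a function $\chi$ and a constant $c_1>0$ such that the estimator (5), with $\lambda=c_1\ell_n$, satisfies $\mathbb E|\widehat\delta-\delta|=O(\varepsilon_n)$ for the scheme (4). The choices and the bound are uniform over $r\in\mathcal R$ and over all $f$ satisfying A1 and A3 with given $(T,c_0,C_0)$.*

In particular, under A1–A3 the rate
$$\exp\{-(\log n)^{3/4}/(\log\log n)^\gamma\}$$
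is attainable if and only if $\gamma>1$, and no rate $n^{-c}$ is attainable. The attainable rates are the same whether or not $f$ is known.

**Remark 1.** The negative result is not caused by rough risk functions. In the example of Section 4, Theorem 2 remains true if $\mathcal R$ is restricted to functions whose derivatives of orders $1,\dots,N$ are bounded by a given positive constant, for any fixed $N$.

## 4 The normal–gamma example

Let $B\sim N(0,1)$, and let $S-B\sim\mathrm{Gamma}(\alpha,1)$ be independent of $B$, with $\alpha\ge1$. Conditions A1–A3 hold. He and Zhang (2026) used the case $\alpha=2$ to illustrate the positivity violation.

### 4.1 Trimmed weights

Take $\alpha=2$ and $\phi(u)=\mathbb 1\{u>t\}$ in (2), with $0<t<1/e$. Then $\pi(s\mid b)>t$ exactly when $u_-<s-b<u_+$, where $u_\pm$ solve $ue^{-u}=t$. Hence
$$G_j(s,b)=K_h(s-s_j)\,N_{1-j}(b)\,\mathbb 1\{u_-<s-b<u_+\}/\pi(s\mid b).$$
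Each $N_j$ is continuous, with total variation at most $2$. If $s_1-s_0+2h<u_+-u_-$, then $N_0(s-u_+)=1$ for $s\in I_1$. So $G_1(s,\cdot)$ jumps at $s-u_+<b_*$ whenever $K_h(s-s_1)>0$, and Theorem 1 applies. For $t=h=0.1$, this covers $0.2<s_1-s_0\le3.2$.

If $\phi$ is instead a normal distribution function, then $\phi(0)>0$ and so $m'>0$. By (3), that estimand cannot be estimated consistently over $\mathcal R$.

### 4.2 Population size and precision

An analyst could also change the weights as the sample grows. Let $R_n^*(M)$ be the infimum of $R_n$ over all schemes with $m\ge e^{-M}$, and let $R_n^*$ be the infimum over all schemes. Theorem 3 determines both, up to constants in the exponent.

**Theorem 3.** *In the normal–gamma example, the following hold.*

*(a) There are $M_0$ and $n_0$ such that, uniformly over $M\ge M_0$ and $n\ge n_0$,*
$$\log\frac1{R_n^*(M)}\asymp\min\big\{\log n,\ (\log n)^{3/4}M^{1/4}\log M\big\}.$$

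*(b) As $n\to\infty$, $\ \log(\sqrt n\,R_n^*)\asymp\log n/\log\log n$.*

A polynomial rate is therefore possible exactly when $M\gtrsim\log n/(\log\log n)^4$. Table 1 collects the conclusions.

**Table 1.** Optimal rates in the normal–gamma example.

| Weighting scheme | Rate |
|---|---|
| Hard trimming, as in Section 4.1 | $(\log n)^{-3/4}$ |
| Fixed, chosen freely | exactly those satisfying (6) |
| Varying with $n$, retaining a fixed small fraction | $\exp\{-\Theta((\log n)^{3/4})\}$ |
| Varying with $n$, unrestricted | $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$ |

## 5 Discussion

Changing the target population is the usual remedy for a positivity violation. Our results show that it cannot restore root-$n$ estimation when a one-sided violation is defined by a variable measured with normal error. If two separated marker ranges must be compared, smooth weights have a large asymptotic advantage over trimming.

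The separation of $I_0$ and $I_1$ matters. Suppose that the boost $S-B$ is independent of $B$ and has finite variance, and let $S'$ be an independent copy of $S$ given $B$. By symmetrization,
$$\operatorname{Cov}(Y,S-W)=\mathbb E\big[(S-S')_+\{r(S,B)-r(S',B)\}\big].$$
This positively weighted average of controlled effects, of the type studied by Yitzhaki (1996), is estimable at the root-$n$ rate. It mixes all pairs of levels, so it answers a different question.

Several limitations remain. We treated $S$ as measured exactly. Independent error in $S$ preserves all our lower bounds, but our upper bounds do not cover it. We also assumed that $\sigma$ is known and that the two kernel windows do not overlap. Finally, the results are asymptotic. We have not determined the constants or studied performance at the sample sizes of current trials.

# Supplemental Materials

## S1 Proofs

The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $r$. In Proposition 3 and Theorem 3, they also do not depend on the scheme or on $M$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density.

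Every lower bound compares $r^0\equiv1/2$, for which $\tau_0=\tau_1=m/2$ and $\delta=0$, with some $r^1\in\mathcal R$ whose estimand is $\delta^1$. Le Cam's two-point inequality gives
$$R_n\ge\tfrac12|\delta^1|(1-\mathrm{TV}),\tag{S1}$$
where TV is the total variation distance between the two laws of the sample.

Every upper bound uses
$$|\widehat\delta-\delta|\le6\big(|\widehat\tau_0-\tau_0|+|\widehat\tau_1-\tau_1|\big)/\tau_0,\qquad \tau_0\ge m/4.\tag{S2}$$
If $|\widehat\tau_0-\tau_0|\le\tau_0/2$, this follows from $\tau_1/\tau_0\in[1/3,3]$. Otherwise it follows from $|\widehat\delta-\delta|\le3$.

### S1.1 Proof of Proposition 1

In both cases $\tau_j=\mathbb E\{YG_j(S,B)\}$. In (a), $G_j$ is bounded and $B$ is observed, so sample means and (S2) give the result.

In (b), put $u=s-\mu$. Then $G_j(s,b)=K_h(s-s_j)e^{-ub}/\varphi_1(u)$. Replacing $e^{-uB}$ by $e^{-uW-\sigma^2u^2/2}$ preserves the mean. The variance is finite because $u$ is bounded on $I_j$. ∎

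### S1.2 Proof of Proposition 2

The entire function $g(\zeta)=Q(\sqrt{\bar s-\zeta})$ is real on $\mathbb R$, so $Q^\dagger$ is real by the symmetry of $Z'$. For $y\ge0$ and $\zeta\in\mathbb C$,
$$2\big(\operatorname{Im}\sqrt{y-\zeta}\big)^2=|y-\zeta|-\operatorname{Re}(y-\zeta)\le2|\zeta|.$$
Hence $|g(b+\zeta)|\le L\exp(\lambda|\zeta|^{1/2})$ whenever $b\le\bar s$.

Take $\zeta=\sigma(Z+iZ')$. Its law is rotation invariant, so the mean value property gives $\mathbb E\,g(b+\zeta)=g(b)$. This is the first claim.

By Young's inequality,
$$2\lambda|\zeta|^{1/2}\le(Z^2+Z'^2)/4+2\sigma^{2/3}\lambda^{4/3}.$$
Since $\mathbb E\,e^{(Z^2+Z'^2)/4}=2$, Jensen's inequality gives the second claim. ∎

The same proof applies, with independent errors, to an entire function of two variables that is even in each and bounded by $Le^{\lambda(|\operatorname{Im}z|+|\operatorname{Im}z'|)}$. The second moment is then at most $4L^2\exp(4\sigma^{2/3}\lambda^{4/3})$.

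### S1.3 Proof of Proposition 3

For the first bound, let $r^1=3/4$ on $\{s\in I_0,\ b>s_0+h\}$ and $r^1=1/2$ elsewhere. By A1 the law of the data is unchanged. Also $\delta^1=m'/(2m+m')\ge m'/(3m)$, so (S1) gives the bound.

For the second bound, take $D=2C_0+1$ and $\xi>0$. Define
$$\psi(b)=\tfrac12xe^{-Dx^4}\cos(\xi x)\quad\text{for }b=b_*-x^2,\ x>0,$$
and $\psi(b)=0$ for $b\ge b_*$. By A2, $|\psi(b)|/f(s,b)$ is bounded on $I_1\times(-\infty,b_*)$, uniformly in $\xi$. On that set let
$$r^1(s,b)=\tfrac12+\kappa\operatorname{sign}\{\mathcal FF_s(\xi)\}\,\psi(b)/f(s,b),$$
and let $r^1=1/2$ elsewhere. Here $\kappa>0$ is a constant small enough that $r^1\in\mathcal R$. The function $F_s$ is even, and it is integrable for almost every $s$ by (S3) below, so $\mathcal FF_s$ is real.

A change of variables gives $\int G_1(s,b)\psi(b)\,db=\frac12\mathcal FF_s(\xi)$. Since $\tau_0$ is unchanged,
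$$|\delta^1|=\frac\kappa m\int_{I_1}|\mathcal FF_s(\xi)|\,ds.$$

By subadditivity over observations, $\mathrm{TV}\le2h\kappa n\|\psi*\varphi_\sigma\|_1$. Moreover,
$$(\psi*\varphi_\sigma)(w)=\frac12\int_{\mathbb R}e^{i\xi x}x^2e^{-Dx^4}\varphi_\sigma(w-b_*+x^2)\,dx.$$
The integrand is entire and decays in every horizontal strip, so we may move the contour to $x+iy$ with $y>0$. We have $|\varphi_\sigma(u+iu')|=\varphi_\sigma(u)e^{u'^2/(2\sigma^2)}$ and $\operatorname{Re}(x+iy)^4\ge x^4-6x^2y^2$. Integrating over $w$ gives
$$\|\psi*\varphi_\sigma\|_1\le e^{-\xi y}\int(x^2+y^2)\,e^{-Dx^4+(6D+2\sigma^{-2})x^2y^2}\,dx\le Ce^{-\xi y+Cy^4}.$$
Taking $y$ to be a small multiple of $\xi^{1/3}$ bounds this by $Ce^{-c\xi^{4/3}}$. For large enough $C_1$, it follows that $\mathrm{TV}\le1/2$ whenever $\xi\ge C_1\ell_n$. Now (S1) completes the proof. ∎

We record some consequences for later use. Let $F=\int_{I_1}F_s\,ds$. By A1 and A2, with $b=b_*-x^2$,
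$$c\,x^2e^{-Dx^4}\omega(b)p(b)\le F(x)\le C\,x^2e^{-x^4}\omega(b)p(b).\tag{S3}$$
Put $a=(b_*-s_0-h)^{1/2}>0$. Changing variables in (S3) gives $\|F\|_1\le C$ and $\int_{-a}^aF\le Cm'$. It also gives, for $X\ge a$,
$$\int_a^XF\ge c\,e^{-DX^4}\,\mathbb E\big[\omega(B)\mathbb 1\{b_*-X^2\le B\le s_0+h\}\big].\tag{S4}$$
Fix a smooth probability density $\eta$ supported in $[-a/2,a/2]$, and let $\bar F=F*\eta$. Since $\mathcal F\eta$ is integrable and $m\le1$, (3) yields
$$\|\mathcal F\bar F\|_1\le C,\qquad \int_{|\xi|\ge C_1\ell_n}|\mathcal F\bar F|\le CR_n,\qquad \sup_{|x|\le a/2}\bar F(x)\le CR_n.\tag{S5}$$

### S1.4 Proof of Theorem 1

*Upper bound.* For $s\in I_j$, let $\Psi_s(x)=G_j(s,\bar s-x^2)$ and $Q_s=v_\lambda*\Psi_s$, where $\lambda\ge1$. The functions $\Psi_s$ are even, have uniformly bounded variation, and vanish outside some $[-L,L]$. Therefore $\|Q_s-\Psi_s\|_1\le C/\lambda$, and $|Q_s(x)|\le C\lambda^{-2}|x|^{-3}$ for $|x|\ge2L$. Fourier inversion gives $|Q_s(z)|\le C\lambda e^{2\lambda|\operatorname{Im}z|}$.

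Let $\widehat\tau_j$ be the sample mean of $\mathbb 1\{S\in I_j\}\,Y\,Q_S^\dagger(W)$. By A1, $S\in I_j$ implies $B\le\bar s$, so Proposition 2 applies. The bias is at most
$$\int_{I_j}\int_0^\infty2x\,\|f\|_\infty\,|Q_s(x)-\Psi_s(x)|\,dx\,ds\le C/\lambda,$$
and the variance is at most $C\lambda^2e^{C\lambda^{4/3}}/n$. Take $\lambda$ to be a small multiple of $\ell_n$ and apply (S2).

*Lower bound.* Wiener's theorem (Katznelson, 2004, Chapter VI) states that, for a finite signed measure $\nu$ on $\mathbb R$,
$$\frac1{2\lambda}\int_{-\lambda}^\lambda|\mathcal F\nu|^2\longrightarrow\sum_x\nu(\{x\})^2\qquad(\lambda\to\infty).$$
Since $|\mathcal F\nu|$ is even, the average over $[\lambda,2\lambda]$ has the same limit.

For $s$ in a set of positive measure, the derivative $\nu_s=dF_s$ is a finite signed measure with an atom. Also $|\xi\,\mathcal FF_s(\xi)|=|\mathcal F\nu_s(\xi)|\le\|\nu_s\|$, where $\|\nu_s\|$ is its total variation. For these $s$,
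$$\liminf_{\lambda\to\infty}\int_\lambda^{2\lambda}|\mathcal FF_s|\ge\lim_{\lambda\to\infty}\frac1{2\lambda\|\nu_s\|}\int_\lambda^{2\lambda}|\mathcal F\nu_s|^2>0.$$
With $\lambda=C_1\ell_n$, (3) gives $\lambda R_n\ge c\int_{I_1}\int_\lambda^{2\lambda}|\mathcal FF_s(\xi)|\,d\xi\,ds$. Fatou's lemma then yields $\liminf_n\ell_nR_n>0$. ∎

### S1.5 Proof of Theorem 2

Since $\ell_n^{-1}-\ell_{n+1}^{-1}\asymp n^{-1}(\log n)^{-7/4}$, condition (6) is equivalent to
$$\sum_{n\ge3}\log(1/\varepsilon_n)\,(\ell_n^{-1}-\ell_{n+1}^{-1})<\infty.\tag{S6}$$

**Part (a).** We use Beurling's theorem (Koosis, 1988, Chapter VII) in the following form. If $\nu$ is a nonzero finite complex measure on $\mathbb R$ whose Fourier transform vanishes on an interval, then
$$\int_1^\infty\xi^{-2}\log\frac1{|\nu|([\xi,\infty))}\,d\xi<\infty.$$

Because $R_n\to0$, (3) gives $m'=0$, and (S5) gives $\bar F=0$ on $[-a/2,a/2]$. By (S4) and $m>0$, the nonnegative function $\bar F$ is not identically zero. The theorem therefore applies to $\nu(d\xi)=\mathcal F\bar F(\xi)\,d\xi$.

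By (S5), $|\nu|([\xi,\infty))\le C\varepsilon_n$ for $\xi\in[C_1\ell_n,C_1\ell_{n+1}]$. Summing the integral over these intervals gives (S6).

**Part (b).** Replacing $\varepsilon_n$ by $\min(\varepsilon_n,\ell_n^{-2})$ preserves (6), so we may assume $\varepsilon_n\le\ell_n^{-2}$. By monotonicity, $\log(1/\varepsilon_n)/\ell_n$ is at most the tail of the series (S6). Hence $n^{-1/4}=o(\varepsilon_n)$. Choose $c_1$ with $4\sigma^{2/3}(4c_1)^{4/3}\le1/4$, and let $\lambda=c_1\ell_n$.

*Step 1: the estimand.* For $x>0$, put
$$g_j(x)=2x\int K_h(s-s_j)f(s,\bar s-x^2)\,ds,$$
and define $\mu_j(x)$ in the same way with $fr$ in place of $f$. Both functions have integral at most $\|K_h\|_\infty$ over $(0,\infty)$.

By A3, $p\ge4hc_0$ and $p\pi_j\le C_0$ on $T$. So the weight in (4) is bounded and can be scaled into $[0,1]$. Up to a factor common to $j=0,1$, which does not affect $\delta$,
$$\tau_j=\int_0^\infty\chi\,g_{1-j}\,\mu_j\ \ge c.$$
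We use this normalization below. The first inequality in (S2) is unaffected by it.

By A3, $f(s,\cdot)$ extends holomorphically from $T$ to discs of radius $1/(2C_0)$ about its points, with bound $2C_0$. Cauchy's estimates then give $|g_j^{(i)}|\le A^{i+1}i!$ in the interior of $T'$. The constant $A\ge1$ depends only on $C_0$ and $T'$.

*Step 2: the weight.* We use the infinite convolution of Ingham (1934). For $k\ge1$, let $n_k=\min\{n\ge3:\varepsilon_n\le e^{-k}\}$. Interchanging sums gives
$$\sum_{k\ge1}\ell_{n_k}^{-1}=\sum_{n\ge3}\lfloor\log(1/\varepsilon_n)\rfloor\,(\ell_n^{-1}-\ell_{n+1}^{-1})<\infty.$$
Set
$$d_k=\frac{e^2(A+1)}{c_1\ell_{n_{k+k_0}}},$$
with $k_0$ so large that $\sum_kd_k\le\min(1,|T'|/4)$. The sequence $d_k$ is nonincreasing, so $kd_k\le1$.

Let $\chi$ be the density of $x_0+\sum_kU_k$, where $x_0$ is the midpoint of $T'$ and the $U_k$ are independent and uniform on $[-d_k,d_k]$. The derivative of the density of $U_k$ is a measure of total variation $1/d_k$. Hence $\|\chi^{(i)}\|_1\le d_k^{-i}$ for $i\le k$. Leibniz's rule and $i!\le k^i$ give
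$$\|(\chi g_j)^{(k)}\|_1\le A\,(Ak+d_k^{-1})^k\le A\{(A+1)/d_k\}^k.$$

Let $\Psi$ be the even extension of $\chi$, $\chi g_0$ or $\chi g_1$. For $k\ge2$,
$$\|\Psi-v_\lambda*\Psi\|_\infty\le\int_{|\xi|>\lambda}|\mathcal F\Psi|\le4A\lambda\Big(\frac{A+1}{d_k\lambda}\Big)^k.$$
For large $n$, take $k=\lfloor\log(1/\varepsilon_n)\rfloor-k_0$. Then $n\ge n_{k+k_0}$, so $d_k\lambda\ge e^2(A+1)$. It follows that
$$\|\Psi-v_\lambda*\Psi\|_\infty\le C\lambda\varepsilon_n^2.\tag{S7}$$

*Step 3: bias and variance.* The function $H$ is even and entire in each argument, and
$$|H(z,z')|\le C\lambda^2e^{4\lambda(|\operatorname{Im}z|+|\operatorname{Im}z'|)}.$$
By the two-variable form of Proposition 2, each summand of (5) has second moment at most $C\lambda^4n^{1/4}$. The U-statistic $\widehat\tau_j$ therefore has variance at most $C\lambda^4n^{-3/4}=O(n^{-1/2})$. Its mean is
$$\mathbb E\widehat\tau_j=\int_0^\infty\!\!\int_0^\infty g_{1-j}(x)\,\mu_j(x')\,H(x,x')\,dx\,dx'.$$

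By (S7) and $\|v_\lambda\|_\infty\le C\lambda$, replacing $v_\lambda*\chi$ by $\chi$ in $H$ changes this integral by at most $C\lambda^2\varepsilon_n^2$. The result is $\int_0^\infty(v_\lambda*\Psi)\mu_j$, where $\Psi$ is the even extension of $\chi g_{1-j}$. By (S7) again, this is within $C\lambda\varepsilon_n^2$ of $\tau_j$.

The bias is thus $O(\ell_n^2\varepsilon_n^2)=O(\varepsilon_n)$, and (S2) completes the proof. All constants depend on $f$ only through $(T,c_0,C_0)$. ∎

*Proof of Remark 1.* Only part (a) needs attention. In Section S1.3, multiply $\psi$ by $\xi^{-2N}x^{2N}$ and $F_s$ by $x^{2N}$. Replace the sign function by a smooth bump in $s$ that equals $1$ on $I_1$ and is supported in a slightly larger interval.

For $\xi\ge1$, the first $N$ derivatives of $\cos(\xi\sqrt u)$ on $u\ge0$ are $O(\xi^{2N})$. In the example, the derivatives of $1/f$ grow at most like $e^{Cb^2}$ on the support of the perturbation. So $r^1$ has the required derivative bounds when $D$ is large and $\kappa$ is small.

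The contour argument is unchanged and gives $|\mathcal FF(\xi)|\le C\xi^{2N}R_n$ for $\xi\ge C_1\ell_n$. Since $\xi^{2N}\mathcal F\eta$ is integrable, the middle bound in (S5) still holds. Finally, a small smooth perturbation that is positive on $I_0\times(s_0+h,\infty)$, and vanishes where $b\le s$ or $s\in I_1$, shows that $R_n\to0$ forces $m'=0$. The proof of part (a) now applies. ∎

### S1.6 Proof of Theorem 3

**Upper bounds on the risk.** We use the maximally flat filter of Herrmann (1971),
$$\Theta_k(y)=P\{\mathrm{Bin}(2k,\sin^2y)\ge k\},\qquad k\ge1.$$
It is an even trigonometric polynomial of degree at most $4k$. It satisfies $0\le\Theta_k(y)\le\min\{1,(2y)^{2k}\}$ on $\mathbb R$, and $\Theta_k\ge1/2$ on $[1,2]$.

Let $x=\sqrt{\bar s-b}$, $x_*^2=2(s_1-s_0+2h)$ and $X\ge\max(2,4x_*^2)$. Take $q_j(s\mid b)=K_h(s-s_j)$ and
$$\omega(b)=\pi(\bar s\mid b)\,\Theta_k(x/X)\,\mathbb 1\{b\le\bar s-x_*^2\}.$$
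Since $\alpha\ge1$, we have $\pi\le1$ and hence $\omega\le1$. Integrating over $x\in[X,2X]$ gives $m\ge e^{-C_2X^4}$, with $C_2$ free of $k$ and $X$.

For $s\in I_0\cup I_1$, put $d=\bar s-s\in[0,x_*^2/2]$. For $x\ge x_*$,
$$\frac{\omega(b)}{\pi(s\mid b)}=e^{-d}\Big(1-\frac d{x^2}\Big)^{1-\alpha}\Theta_k(x/X)=\Theta_k(x/X)\sum_{l\ge0}\beta_l(s)\,(x_*/x)^{2l},$$
where the binomial series gives $|\beta_l(s)|\le C(3/4)^l$.

Let $Q_s$ be the last expression with the sum stopped at $l=k$. Because $\Theta_k$ has a zero of order $2k$ at the origin, $Q_s$ is an even entire function of exponential type at most $4k/X$. It is bounded by $C$ on $\mathbb R$, since $\Theta_k(x/X)\le(2x/X)^{2l}$ for every $l\le k$ and $X\ge2x_*$. By the Phragmén–Lindelöf theorem (Boas, 1954, Theorem 6.2.4), $|Q_s(z)|\le Ce^{(4k/X)|\operatorname{Im}z|}$.

For $x\ge x_*$, the omitted terms satisfy $(x_*/x)^{2l}\le(x_*/x)^{2k}$. For $x<x_*$, where $\omega=0$, the retained terms satisfy the same inequality. In both cases,
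$$|Q_s(x)-\omega(b)/\pi(s\mid b)|\le C(2x_*/X)^{2k}\le CX^{-k}.$$

Estimate $\tau_j$ by the sample mean of $K_h(S-s_j)\,Y\,Q_S^\dagger(W)$. Proposition 2 and (S2) give
$$R_n\le Ce^{C_2X^4}\Big\{X^{-k}+n^{-1/2}e^{C_3(k/X)^{4/3}}\Big\}.\tag{S8}$$

For (a), let $M'=\min(M,\frac18\log n)$ and $X=(M'/C_2)^{1/4}$, so that $m\ge e^{-M}$. Let $k=\lceil c\ell_nX\rceil$, with $C_3(2c)^{4/3}\le1/8$. The second term in (S8) then contributes $O(n^{-1/4})$.

When $M_0$ and $n_0$ are large, $M'\le C_2^{1/4}\ell_nX\le\frac12k\log X$. So the first term contributes at most $C\exp(-c'\ell_nM'^{1/4}\log M')$ for some $c'>0$. This is $O(n^{-1})$ if $M'=\frac18\log n$, and the upper bound in (a) follows.

For (b), take $X^4=4\log n/\log\log n$ and $k=\lceil X^4\rceil$. Then $k\log X\sim\log n$ and $(k/X)^{4/3}\le CX^4$. So (S8) gives $R_n\le n^{-1/2}\exp(C\log n/\log\log n)$.

**Lower bound on the risk in (b).** We use moment matching, as in Wu and Yang (2020), with the compensation placed on participants who cannot attain $I_0$. Let $J=(s_0+h,b_*]$, with midpoint $b_0$. Let $k=\lfloor\log n/(2\log\log n)\rfloor$ and $L=c_2\sqrt k$, where $c_2\in(0,1)$ is a small constant and $n$ is large.

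For $s\in I_1$, let $\rho_s(db)=f(s,b)\mathbb 1\{-L\le b\le s_0+h\}\,db$, which has mass at most $1$. With $P_l$ the orthonormal Legendre polynomials on $J$, set
$$\psi_s=\mathbb 1_J\sum_{l<k}P_l\int P_l\,d\rho_s,\qquad \nu_s(db)=\rho_s(db)-\psi_s(b)\,db.$$
The measure $\nu_s$ annihilates polynomials of degree less than $k$. Since $|P_l|\le C(CL)^l$ on $[-L,b_*]$, we have
$$\|\psi_s\|_\infty\le(CL)^k,\qquad \Big|\int(b-b_0)^l\,d\nu_s\Big|\le(CL)^l\quad(l\ge k),$$
with $C$ free of $c_2$.

Let $\theta=n^{-1/2}e^{c_2^2k/8}$. For $s\in I_1$ and $b\le b_*$, define
$$r^1(s,b)=\tfrac12+\theta\big[\mathbb 1\{b\le s_0+h\}-\psi_s(b)/f(s,b)\big],$$
and let $r^1=1/2$ elsewhere. For small $c_2$, $(CL)^k\le k^{k/2}\le n^{1/4}$. Hence $r^1\in\mathcal R$ for large $n$.

Write $\bar f_s=f(s,\cdot)*\varphi_\sigma$ and $u_s=\{f(s,\cdot)\mathbb 1_{(-\infty,-L)}\}*\varphi_\sigma$. The chi-squared divergence for one observation is
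$$4\theta^2\int_{I_1}\!\int\frac{(u_s+\nu_s*\varphi_\sigma)^2}{\bar f_s}\,dw\,ds.$$
Since $0\le u_s\le\bar f_s$, we have $\iint u_s^2/\bar f_s\le P(B<-L)\le e^{-L^2/2}$.

For the other term, A2 and Jensen's inequality on $J$ give $\bar f_s(w)\ge c\,\varphi_\sigma(w-b_0)$. Also, for small $c_2$,
$$\int\frac{(\nu_s*\varphi_\sigma)^2(w)}{\varphi_\sigma(w-b_0)}\,dw=\iint e^{(b-b_0)(b'-b_0)/\sigma^2}\,\nu_s(db)\,\nu_s(db')\le\sum_{l\ge k}\frac{(CL)^{2l}}{\sigma^{2l}\,l!}\le2e^{-k}.$$
The divergence is therefore at most $C\theta^2e^{-c_2^2k/2}=o(1/n)$, and so $\mathrm{TV}\to0$.

Now take any scheme. If $m'\ge\theta m$, then (3) gives $R_n\ge\theta/6$. Otherwise, passing from $r^0$ to $r^1$ leaves $\tau_0$ unchanged and raises $\tau_1$ by at least $\theta(m-m')-m'/4\ge\theta m/2$. Then $|\delta^1|\ge\theta$, and (S1) gives $R_n\ge\theta/4$. Hence $R_n^*\ge\theta/6$, which completes (b).

**Lower bound on the risk in (a).** Part (b) gives $R_n^*(M)\ge n^{-1/2}$ for large $n$. It remains to show that $R_n\ge\exp(-C\ell_nM^{1/4}\log M)$ when $M_0\le M\le\log n$ and $m\ge e^{-M}$. By (3), we may assume $m'\le m/4$.

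Choose $X=CM^{1/4}\ge a$ with $P(B<b_*-X^2)\le e^{-M}/4$. The expectation in (S4) is then at least $e^{-M}/2$. Since $\int_{-2X}^{2X}\bar F\ge\int_a^XF$,
$$\sup_{|x|\le2X}\bar F(x)\ge e^{-C_4M}.$$

Let $\lambda=C_1\ell_n$, and let $Q$ be the inverse Fourier transform of $\mathbb 1_{[-\lambda,\lambda]}\mathcal F\bar F$. By (S5), $\|Q-\bar F\|_\infty\le CR_n$ and $\|Q^{(k)}\|_\infty\le C\lambda^k$ for every $k$. The Taylor polynomial $P$ of $Q$ at $0$, of degree $k-1$, therefore satisfies
$$|P(x)-\bar F(x)|\le CR_n+C(\lambda|x|)^k/k!.$$

Chebyshev's inequality for the growth of polynomials gives
$$\sup_{|x|\le2X}|P(x)|\le(8X/a)^k\sup_{|x|\le a/2}|P(x)|.$$
Combining these displays with the last bound in (S5),
$$e^{-C_4M}\le C(8X/a)^kR_n+C(4\lambda X)^k/k!.$$

Take $k=\lceil4e^2\lambda X+C_5M\rceil$. The last term is at most $Ce^{-k}$, which is at most half the left side when $C_5$ is large. Since $M\le\log n$, we have $M\le\ell_nM^{1/4}$, and so $k\le C\ell_nM^{1/4}$. It follows that $R_n\ge\exp(-C\ell_nM^{1/4}\log M)$. ∎
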